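# WaveClock: One Period Is Provably Enough for RoPE, Unless the Text Repeats

Claude

*Autonomous unpublished manuscript*

## Abstract

WavePrune switches off each channel of Rotary Position Embedding (RoPE) after one rotation, and experiments suggest that this often loses nothing. We prove a version of this claim for arbitrary multi-layer transformers and identify what "often" depends on. Consider a RoPE transformer on contexts of length $n$ whose dimensions, weights and activations are bounded by $S\ge\log n$. Suppose that no phrase of some fixed short length occurs more than $\mu$ times in the text. Then a WavePrune transformer of size $S^{O(1)}$, with the usual geometric frequencies, simulates it with high probability using $O(1+\log_S\mu)$ extra layers, up to skipping one position index in every $S$. A further $O(\log\log n)$ layers remove the skips. The term $\log_S\mu$ is necessary even if polynomially many periods are kept, while deleting the fast channels altogether costs $\Omega(\log_S n)$ layers already at $\mu=2$. The main tool is a constant-depth clock that is accurate at all distances at once, although every measurement it takes has low precision.

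## 1 Introduction

RoPE (Su et al., 2024) writes an attention logit as a sum of sinusoids in the distance between query and key. Du et al. (2026a) proposed *WavePrune*, which keeps the sinusoid of frequency $f_c$ only up to distance $2\pi/f_c$. This improved four of the five pretrained models they tested and harmed the fifth. Their theorems show that the later periods can distract a head. They leave open the converse question: *what can a transformer do with the later periods that it cannot do with the first?*

There is reason to expect a large loss. A fast channel separates adjacent positions at every distance, whereas the channels that survive pruning at distance $\delta$ turn by only $O(1/\delta)$ per token. With weights polynomial in the context length this hardly matters, since the causal mask alone then reveals positions (Kazemnejad et al., 2023). Long-context models are in the opposite regime: their dimensions and logits are much smaller than their contexts.

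We show that in this regime **the cost of keeping one period is governed by repetition in the text**, and depends on its length at most doubly logarithmically.

**Our Contributions.** We construct **WaveClock**, a block of WavePrune layers that rebuilds positions from landmarks hashed out of the text. For models of size $S=\operatorname{polylog}n$, the results are as follows.

- **One period suffices.** On text with polylogarithmic repetition, every RoPE transformer is simulated with $O(1)$ extra layers up to sparse skips in the position indices, and with $O(\log\log n)$ extra layers without skips (Theorem 1).
- **More periods do not help.** With repetition $\mu$ and sparse skips, the optimal overhead is $\Theta(\log_S\mu)$, up to an additive constant. This holds for every number of periods from one to $S^{O(1)}$ (Theorems 1 and 2a).
- **The first period is needed.** Without the fast channels, the overhead is $\Omega(\log n/\log\log n)$ even on text with almost no repetition (Theorem 2b).

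## 2 Preliminaries

Logarithms are binary unless a base is shown, and all implied constants are absolute.

**Texts and repetition.** A text is a start token $x_0=\mathrm{BOS}$ followed by at most $n$ other tokens from a vocabulary $\mathcal V$. Its $\ell$-gram at position $i\ge1$ is $g_i=(x_{i-\ell+1},\dots,x_i)$, with blanks at negative indices. The *repetition* $\operatorname{rep}_\ell(x)$ is the largest number of positions that share an $\ell$-gram.

**Attention logits.** A head computes queries $q_i$, keys $k_i\in\mathbb R^{d_h}$ and values $v_i\in\mathbb R^d$ as affine functions of the state $h_i\in\mathbb R^d$. Let $\varphi_i^{(c)}$ select the $c$-th pair of coordinates and rotate it by $if_c$, where $f_c\ge0$. For $j\le i$,

$$L_{i,j}=\sum_{c=0}^{d_h/2-1}\varphi^{(c)}_i(q_i)^\top\varphi^{(c)}_j(k_j)\,\mathbf 1_{i-j\le w_c}.$$

A *RoPE transformer* has $w_c=\infty$ and arbitrary frequencies, which may vary between heads. A *WavePrune transformer* has $f_c=\theta^{-2c/d_h}$ and $w_c=2\pi/f_c$ in every head.

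**Layers and size.** The initial state is a token embedding in $[-B,B]^d$, where $B\ge1$. A layer first adds the softmax-weighted values of all its heads to the state. It then adds the output of a ReLU network with one hidden layer. After each addition, coordinates are clipped to $[-B,B]$. Clipping stands in for normalization and has no effect on a model whose activations are already bounded by $B$. Arithmetic is exact.

A transformer has *size* $S$ if $B$, $d$, $d_h$, the number of heads per layer, the hidden width and the absolute values of all weights are at most $S$.

**Simulation.** For an integer sequence $\tau$ with $\tau(0)=0$, let $T^\tau$ be the RoPE transformer $T$ run with position index $\tau(i)$ at token $i$. We call $\tau$ *$S$-sparse* if its increments are $1$ or $2$ and the increments equal to $2$ are at least $S$ positions apart. This amounts to inserting a masked padding token at most once every $S$ tokens.

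A transformer *$\gamma$-simulates* $T^\tau$ on $x$ if, at every position, the first $d$ coordinates of its final state are within $\gamma$ of those of $T^\tau$.

## 3 WaveClock

### 3.1 WaveClock: Simulating RoPE within One Period

**Theorem 1 (One Period Is Enough).** *Let $T$ be a RoPE transformer of depth $D\ge1$ and size $S\ge\max\{2,D,\ell,\log n,\log|\mathcal V|\}$. Let $1\le\mu\le n$ and $2^{-S}\le\gamma\le1$. There are WavePrune transformers $W$ and $W^*$ of size $S^{O(1)}$ and base $\theta=(nS^D/\gamma)^{O(1)}$, whose weights contain a random seed, with*

$$\operatorname{depth}W=D+O(1+\log_S\mu),\qquad \operatorname{depth}W^*=D+O\big(\log_S\mu+\log(2+\log_Sn)\big).$$

*For every text $x$ with $\operatorname{rep}_\ell(x)\le\mu$, with probability at least $1-2^{-S}$ over the seed:*

*(a) $W$ $\gamma$-simulates $T^\tau$ on $x$ for some $S$-sparse $\tau$;*

*(b) $W^*$ $\gamma$-simulates $T$ itself on $x$.*

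The proof is in Appendix A. By averaging, for any distribution on such texts, one fixed seed works outside a set of probability $2^{-S}$. No randomness is needed at inference.

**When repetition is small.** Suppose every block of $\ell$ tokens has conditional probability at most $n^{-3}$ given the preceding text. Equality of two $\ell$-grams forces the later one to take a value determined by the text before it, even when they overlap. A union bound gives $\operatorname{rep}_\ell(x)=1$ with probability at least $1-1/n$.

**The group-wise mask.** The theorem also holds for the mask of FlashWavePrune, in which eight channels share a threshold. The slowest channel of each group keeps exactly one period, and the construction can use those channels alone.

### 3.2 Analysis: What Each Period Is Worth

**Theorem 2 (Depth Lower Bounds).** *Let $S\ge\max\{4,\log n\}$. There is a one-layer RoPE transformer $T$ of size $S$ with the following property. Suppose a transformer $W$ of depth $D'$ and size $S'\ge2$ $\tfrac14$-simulates $T^\tau$ on a text $x$, for some $\tau$ with increments in $\{1,2\}$.*

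*(a) If $x=\mathrm{BOS}\,0^\mu$ and every rotating channel of $W$ has $f_cw_c\le2\pi S'$, then $D'+1=\Omega(\log_{S'}\mu)$. Frequencies and windows are otherwise arbitrary and may vary between heads.*

*(b) If $W$ has no cutoffs and all its frequencies are at most $2\pi S'/n$, then $D'+1=\Omega(\log_{S'}n)$. Here $x$ is a fixed binary text with $\operatorname{rep}_\ell(x)\le2$ for $\ell=2\lceil\log n\rceil+2$.*

The proof is in Appendix B. Part (a) shows that Theorem 1(a) is optimal up to constants for every $\mu$, and that Theorem 1(b) is optimal once $\mu\ge S^{\log\log n}$. Part (b) includes transformers with no positional encoding. Theorem 1 therefore cannot be obtained from the causal mask and slow channels alone.

### 3.3 Construction: A Clock from Coarse Measurements

**Landmarks.** Hashing the text produces nested sets of landmarks at all scales. The cutoffs $w_c$ serve as a ruler that measures the distance from each landmark to the preceding coarser one, with relative error $\eta=S^{-O(1)}$.

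**The difficulty.** Summing these distances estimates a token's position. At a coarse landmark, however, the estimate can jump by about $\eta n$ between adjacent tokens, which scrambles every fast channel of $T$. Spreading the jump over later tokens seems to require the clock that we are trying to build.

**Breaking the circularity.** We let each jump decay geometrically, timed by the clock of the next finer scale. The decay is arranged so that each clock is an *affine* function of the finer one, with coefficients that depend only on raw measurements. The whole recursion then collapses to a sum of products, which takes constant depth.

## 4 Related Work

**Truncating RoPE.** Hayashi et al. (2026), Du et al. (2026a) and Borbely et al. (2026) restrict channels to windows proportional to their wavelengths. Du et al. (2026b) and Wu et al. (2026) analyze how RoPE scores fail at long range. To our knowledge, no earlier result bounds the cost of such truncation for general deep networks of size far below the context length.

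**Expressivity of Positional Encodings.** Jerad et al. (2026) characterize fixed-precision transformers with periodic schedules by a temporal logic. The target in Theorem 2 uses their device of reading a phase against BOS. Kazemnejad et al. (2023) recover the position $i$ from a signal of order $1/i$, and Theorem 2(b) limits this approach at small size. Li et al. (2026) show that sliding windows give Turing completeness with chain of thought. Our results concern a single forward pass.

**Repetition.** Jelassi et al. (2024) copy strings without repeated $\ell$-grams by using those $\ell$-grams as addresses, and we borrow this idea. Barbero et al. (2024) and Guo et al. (2026) show that states become indistinguishable on long runs, under positional decay or finite-precision accumulation. Theorem 2 is a quantitative argument of this kind, in the tradition of Hahn (2020), that allows discontinuous windows at all scales.

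**Parallel Algorithms.** Our landmarks resemble skip lists (Pugh, 1990) and locally consistent parsing (Sahinalp and Vishkin, 1994). The clock's guarantee resembles that of consistent approximate prefix sums (Goldberg and Zwick, 1995), where processors already know their indices. We also use iterated tent maps (Telgarsky, 2016), square-root sampling as in parallel merging (Valiant, 1975), and pointer jumping (Wyllie, 1979), which Sanford et al. (2024) implement in transformers.

## 5 Conclusion and Future Work

One period per channel is enough to simulate RoPE with few extra layers, except on highly repetitive text, where polynomially many periods do no better. Three limitations remain.

- **The last $\log\log n$ layers.** We have not shown that removing the skips requires more than constant depth when $\mu$ is small.
- **Fixed weights.** The simulator has its own weights. Theorem 1 does not say that pruning a given pretrained model is harmless, or that training finds the construction.
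- **Polynomial overhead.** Our exponents are large and unoptimized, so the result is asymptotic.

## A Proof of Theorem 1

**Proof sketch.** Step 1 turns WavePrune heads into exact Boolean operations. Steps 2 and 3 name the positions and choose landmarks. Step 4 builds the clock, and Step 5 removes its skips. Step 6 runs $T$ from the clock.

**Parameters.** After enlarging $S$ polynomially, we may assume it is a sufficiently large power of two. With $C$ a large absolute constant, put

$$G=S^5,\quad b=G^4,\quad \eta=G^{-9},\quad P=\lceil C(D\log S+\log(n/\gamma))\rceil,\quad\theta=(n2^P)^2,\quad d_h=2S^{50}.$$

Let $K$ be the least positive integer with $b^K>n$. Then $K+2\le S$ and $P\le S^3$, and consecutive wavelengths have ratio at most $1+\eta$. We treat texts with positions $0,\dots,n$; shorter texts are handled identically.

Channels with $c\ge d_h/4$ are *slow*. They are never cut off and turn by at most $2^{-P}$ over the text. They therefore compute the unrotated inner products used below with error $S^{O(1)}2^{-P}\le(nS)^{-20}$.

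Let $\mathcal W=\{0,\dots,5\}\cup\{\lfloor w_c\rfloor\}_c$, and let $Q(\delta)$ be the least element of $\mathcal W$ that is at least $\delta$. Since $w_0=2\pi$,

$$\delta\le Q(\delta)\le(1+\eta)\delta\qquad\text{for integers }0\le\delta\le4n.\tag{1}$$

In particular, $Q(\delta)=\delta$ when $\delta<1/\eta$.

### A.1 Step 1: Three Exact Operations

**Lemma 1 (Basic Operations).** *Suppose each position stores $S^{O(1)}$ bits. Any $S^{O(1)}$ of the following operations can be performed exactly and in parallel by $O(1)$ WavePrune layers of size $S^{O(1)}$.*

1. *Compute: apply a constant-depth majority circuit of size $S^{O(1)}$ to the local bits.*
2. *Shift: for a fixed $1\le a\le S$, position $i$ copies the bits of position $i-a$, or learns that $i<a$.*
3. *Search: fix $w\in\mathcal W$. Each position $j$ posts a key $\kappa_j$ of $O(S^3)$ bits and some data, and each position $i$ names a pattern $\pi_i$. Then $i$ learns whether some $j\in[i-w,i]$ has $\kappa_j=\pi_i$, and obtains the bitwise OR of the data at all such $j$.*

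**Proof.** All results lie in $[0,1]$ and are written to fresh coordinates, so clipping has no effect. Let $\sigma(u)=\mathrm{ReLU}(u)-\mathrm{ReLU}(u-1)$. For integers $u,t$ we have $\mathbf 1_{u\ge t}=\sigma(u-t+1)$, which gives Compute. The map $u\mapsto\sigma(3u-1)$ turns a number outside $(\frac13,\frac23)$ into an exact bit.

For Shift, take a channel of wavelength $\lambda\in[2S,4S]$ and give lag $\delta$ the logit $S^4\cos(2\pi(\delta-a)/\lambda)\mathbf 1_{\delta\le\lambda}$. If $0\le\delta\le\lambda$ and $\delta\ne a$, then $\delta-a$ is at distance at least $1$ from $\lambda\mathbb Z$. Lag $a$ therefore wins by at least $8S^4/\lambda^2\ge S^2/2$. Since $n\le2^S$, rounding gives the correct bits when $i\ge a$. Applying $\sigma$ to the sum of the BOS flags read at lags $0,\dots,a-1$ gives exactly $\mathbf 1_{i<a}$, and we use this to erase invalid reads.

For Search, windows $w\le5$ follow from Shift. Otherwise let $w=\lfloor w_c\rfloor$ and $\Lambda=S^2$. Use four heads, one for each $\omega\in\{0,\pi/2,\pi,3\pi/2\}$. Give BOS the logit $\Lambda/2$, and give $j\ge1$ the logit

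$$\Lambda\cos\big(f_c(i-j)+\omega\big)\mathbf 1_{i-j\le w}-\Lambda\operatorname{Ham}(\kappa_j,\pi_i).$$

The Hamming distance and the BOS logit are inner products of locally computed vectors, so slow channels supply them.

Without a match in the window, all the displayed logits are at most $0$, and each head puts mass $O(ne^{-\Lambda/2})$ outside BOS. With a match, one head has a logit of at least $\Lambda/\sqrt2$ and puts mass $1-O(e^{-\Lambda/5})$ outside BOS. Rounding the sum of the four masses decides between these cases.

Four more heads decide whether BOS is in the window: they give BOS the windowed cosine and every other position the logit $\Lambda/2$. The bits at BOS do not depend on the text, so they can be hard-wired. Finally, to obtain the OR of a data bit, append that bit to the key and append $1$ to the pattern. ∎

We use the following fact freely. Sums and products of $m$ integers of $m$ bits, comparisons, and integer division have constant-depth majority circuits of size $m^{O(1)}$ (Hesse et al., 2002).

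### A.2 Step 2: Naming the Positions

**Lemma 2 (Distinct Names).** *If $\operatorname{rep}_\ell(x)\le\mu$, then $O(1+\log_S\mu)$ layers give positions $1,\dots,n$ distinct names of at most $S^3$ bits.*

**Proof.** The embedding includes a binary code of each token, so Shift provides $g_i$. Let $r_i\le\mu$ be the number of $j\in[1,i]$ with $g_j=g_i$. The pairs $(g_i,r_i)$ are distinct, so it suffices to encode $r_i$ injectively.

Use a head with logit $0$ at BOS and $\ln2-S^2\operatorname{Ham}(g_j,g_i)$ at $j\ge1$. Its mass on BOS is $y=1/(2r_i+1)$, up to an error of $(nS)^{-10}$.

Let $\|u\|$ denote the distance to the nearest integer, and put $s^*=\lceil2\log(2\mu+1)\rceil$. The code consists of the bits $\mathbf 1[\|2^sy\|>1/4]$ for $0\le s\le s^*$. If $y$ and $y'$ have the same code, the difference between $\|2^sy\|$ and $\|2^sy'\|$ doubles at each step. Hence $2^{s^*+1}|y-y'|\le1/2$. Distinct values of $y$ differ by at least $(2\mu+1)^{-2}$, so the code is injective.

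For integers $a\le S$, one ReLU layer computes $u\mapsto\|au\|$ on $[0,1]$, and $\|a\|u\|\|=\|au\|$. Thus $O(1+\log_S\mu)$ layers compute all $\|2^sy\|$, with error at most $18n^2(nS)^{-10}<1/(24\mu)$.

Each true value has an odd denominator of at most $2\mu+1$, so it is at least $1/(12\mu)$ from $1/4$. Add $1/4$ to the computed value and iterate $u\mapsto\sigma(\frac12+S(u-\frac12))$. After $\lceil\log_S(12\mu)\rceil$ layers, the result is the exact bit. ∎

### A.3 Step 3: Choosing Landmarks

Given sets $M_k\ni0$, write $a_k(i)=\max(M_k\cap[0,i])$.

**Lemma 3 (Landmarks).** *Given distinct names, $O(1)$ layers compute nested sets $\{0,\dots,n\}=M_0\supseteq\dots\supseteq M_K=\{0\}$ such that, with probability at least $1-2^{-S}$, for all $k$ and $i$,*

$$\text{distinct points of }M_k\text{ are more than }b^k/G\text{ apart},\qquad i-a_k(i)\le Gb^k.\tag{2}$$

**Proof.** Fix a prime $U\in(2^{S^3},2^{S^3+1})$ and put $N=S^4$. The seed is a uniformly random polynomial of degree less than $4N$ modulo $U$. Let $H(j)$ be its value at the name of $j$. These values are uniform and $4N$-wise independent.

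For $1\le k<K$, call $j\ge1$ a *$k$-candidate* if $H(j)<\lceil U/b^k\rceil$. Its indicator $X_k(j)$ has mean in $[b^{-k},2b^{-k}]$. Position $0$ is a candidate at every level.

Put $s_r=Q(b^r/G)+1\le2b^r/G$. A position $j\ge1$ belongs to $M_k$ if it is a $k$-candidate and, for every $1\le r\le k$, the interval $[j-s_r,j-1]$ contains no $r$-candidate. These sets are nested and satisfy the separation in (2). Lemma 1 computes them.

The second inequality in (2) is trivial for $k\in\{0,K\}$. If it fails for another pair $(i,k)$, then the interval $(i-Gb^k,i]\subseteq[1,n]$ misses $M_k$. Choose $N$ disjoint blocks of length $2b^k$ in this interval. For a block with second half $I$, define

$$Y=\sum_{j\in I}X_k(j)(1-Z_j),\qquad Z_j=\sum_{r=1}^k\ \sum_{j'=j-s_r}^{j-1}X_r(j').$$

The variable $Y$ depends only on hashes in its block, and $Y\le0$ if $I$ misses $M_k$.

Suppose first that the hashes are fully independent. Each inner sum in $Z_j$ has mean at most $4/G$ and second moment at most $8/G$. Hence $\mathbb EY\ge1/2$ and $\|Z_j\|_{L^2}\le1$. Conditioning on $X_k(j)=X_k(j')=1$ affects at most $K$ summands of $Z_j$, so the conditional $L^2$ norm of $1+Z_j$ is at most $K+2\le S$. By Cauchy–Schwarz,

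$$\mathbb EY^2\le S^2\,\mathbb E\Big(\sum_{j\in I}X_k(j)\Big)^2\le6S^2.$$

With $c=\mathbb EY/\mathbb EY^2>0$, it follows that $\mathbb E(1-cY)^2\le1-1/(24S^2)$.

The product of $(1-cY)^2$ over the $N$ blocks is nonnegative, and it is at least $1$ when all blocks miss $M_k$. Each term in its expansion involves at most $4N$ hashes, so its expectation is the same as under full independence. The failure probability for $(i,k)$ is therefore at most $e^{-S^2/24}$. A union bound over at most $S2^S$ pairs completes the proof. ∎

### A.4 Step 4: A Clock in Constant Depth

**Lemma 4 (WaveClock).** *Given landmarks satisfying (2), $O(1)$ layers compute an $S$-sparse sequence $\tau(i)$ in binary.*

**Proof.** We define the clock, bound its increments, and then show how to compute it.

**Raw estimates.** Put

$$e_k(i)=Q\big(a_k(i)-a_{k+1}(i)\big),\qquad u_k(i)=\sum_{r<k}e_r(i).$$

By (1),

$$i-a_k(i)\le u_k(i)\le(1+\eta)(i-a_k(i)).\tag{3}$$

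Since $Gb<1/\eta$, we have $u_1(i)=i-a_1(i)$ exactly.

For $1\le k<K$, define the jump at $p\in M_k\setminus M_{k+1}$ by

$$J_k(p)=u_{k+1}(p-1)+1-u_{k+1}(p),$$

and put $J_k=0$ on $M_{k+1}$. Let $\rho_k=b^k/G^2$. By (2) and (3),

$$|J_k|\le n,\qquad |J_k|\le\eta Gb^{k+1}=\rho_k/G^2.\tag{4}$$

**Corrected estimates.** Fix $i$ and $1\le k<K$. Let $p_0<\dots<p_s$ be the points of $M_{k-1}$ in $[a_k(i),i]$, so that $p_0=a_k(i)$. Set $\nu_0=0$ and $\nu_j=u_k(p_j-1)+1$ for $j\ge1$.

By (3), $\nu_j-(p_j-p_0)$ lies between $0$ and $\eta Gb^k=b^{k-1}/G^4$. With (2), this gives $0\le\nu_j-\nu_{j-1}\le3Gb^{k-1}\le\rho_k$. Therefore

$$\Pi_k(i):=\prod_{j=1}^s\Big(1-\frac{\nu_j-\nu_{j-1}}{\rho_k}\Big)\in\big[0,e^{-\nu_s/\rho_k}\big].\tag{5}$$

Starting from $t_1=u_1$, define

$$\psi_k(i)=\Pi_k(i)\Big(1-\frac{t_k(i)-\nu_s}{\rho_k}\Big),\qquad t_{k+1}(i)=t_k(i)+e_k(i)+J_k(a_k(i))\,\psi_k(i).\tag{6}$$

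**Accuracy.** Write $\Delta F(i)=F(i)-F(i-1)$. We prove the following by induction on $k\le K$:

1. $t_k=0$ on $M_k$.
2. $t_k(p)=u_k(p-1)+1$ for $p\in M_{k-1}\setminus M_k$.
3. $|\Delta t_k(i)-1|\le2k/G^2$ for $i\notin M_k$.

All three hold for $k=1$. Assume they hold up to $k$. At $p\in M_k$ we have $t_k(p)=0$, $\psi_k(p)=1$ and $e_k(p)=u_{k+1}(p)$. Thus $t_{k+1}(p)=u_{k+1}(p)+J_k(p)$, which gives claims 1 and 2 for $k+1$. For claim 3 there are two cases.

*Case $i\notin M_k$.* Here $a_k$ and $e_k$ are the same at $i-1$ and $i$. We claim that

$$\Delta\psi_k(i)=-\Pi_k(i-1)\,\Delta t_k(i)/\rho_k.$$

This is immediate if $i\notin M_{k-1}$. Otherwise $i=p_s$, and $t_k(i)=\nu_s$ by claim 2. Then $\psi_k(i)=\Pi_k(i-1)\big(1-(t_k(i)-\nu_{s-1})/\rho_k\big)$, which gives the same formula. By (4) and (5),

$$|\Delta t_{k+1}(i)-\Delta t_k(i)|\le|\Delta t_k(i)|/G^2\le2/G^2.$$

*Case $i\in M_k\setminus M_{k+1}$.* By claim 2 for $k+1$ and by (6),

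$$\Delta t_{k+1}(i)-1=u_{k+1}(i-1)-t_{k+1}(i-1)=-\sum_{r=1}^kJ_r(a_r(i-1))\,\psi_r(i-1).$$

Fix $r\le k$ and consider the points $p_0,\dots,p_s$ that define $\psi_r(i-1)$. Both $p_0$ and $i$ belong to $M_r$, so (2) gives

$$\nu_s\ge p_s-p_0\ge b^r/G-Gb^{r-1}\ge G\rho_r/2.$$

The induction hypothesis gives $\nu_s=t_r(p_s)$ and $0\le t_r(i-1)-\nu_s\le2Gb^{r-1}\le\rho_r$. Hence $0\le\psi_r(i-1)\le e^{-G/2}$ by (5). The sum above has magnitude at most $Kne^{-G/2}\le G^{-2}$, which completes the induction.

In particular, $t_K(0)=0$ and $|\Delta t_K-1|\le1/G$ everywhere. Define

$$\tau(i)=\lfloor(1+2/G)\,t_K(i)\rfloor.$$

The function $(1+2/G)t_K(i)-i$ has increments in $[0,4/G]$. Its floor is $\tau(i)-i$, so $\tau$ is $S$-sparse.

**Computation.** By searching for $M_k$ with every window in parallel, position $i$ finds $Q_k(i):=Q(i-a_k(i))$. For $k\ge1$, this window extends past $a_k(i)$ by at most $b^{k-1}/G^4$, which is less than the separation of $M_{k-1}$. So its only point of $M_k$ is $a_k(i)$, and its points of $M_{k-1}$ are exactly $p_0,\dots,p_s$.

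Position $i$ can therefore read the data of $a_k(i)$ for all $k$ at once. It runs Search with all windows and keeps the result for $Q_k(i)$. This provides $e_k(i)=Q_{k+1}(a_k(i))$, and hence every $u_k(i)$. After a Shift, each landmark knows its own values of $J$ and $\nu$. Another read provides $J_k(a_k(i))$.

The values $Q_k(p_j)\in\mathcal W$ increase strictly with $j$, again because the rounding error is less than the separation. Each $p_j$ posts $Q_k(p_j)$ as its key and $\nu_j$ as its data. Position $i$ searches for all $|\mathcal W|$ keys in parallel and obtains $\nu_0,\dots,\nu_s$ in order, in an array with blanks. A constant-depth circuit pairs consecutive nonblank entries and computes $\Pi_k(i)$.

Now (6) has the form $t_{k+1}(i)=\alpha_kt_k(i)+\beta_k$. The coefficients are dyadic rationals of $S^{O(1)}$ bits, all known to position $i$. Thus

$$t_K(i)=t_1(i)\prod_{k=1}^{K-1}\alpha_k+\sum_{k=1}^{K-1}\beta_k\prod_{r=k+1}^{K-1}\alpha_r,$$

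and one Compute operation evaluates $t_K(i)$ and $\tau(i)$. ∎

### A.5 Step 5: Removing the Skips

**Lemma 5 (Exact Positions).** *Given $\tau$ from Lemma 4, $O(\log(2+\log_Sn))$ layers compute $i$ in binary at every position $i$.*

**Proof.** We first show how to find $F(i)=\tau(\max\{i-w,0\})$ for a fixed $w\in\mathcal W$. All windows are treated in parallel.

Position $i$ can test whether $F(i)\le z$ for any integer $z$ that it holds. Indeed, this is true exactly when $z\ge\tau(i)$ or one of $z-1,z$ occurs as a value of $\tau$ in $[i-w,i]$. It can therefore verify a guess for $\lfloor F(i)/R\rfloor$ in $O(1)$ layers.

**Doubling the precision.** Let $S\le R\le2n$, and suppose every position knows $\lfloor F/R^2\rfloor$. We compute $\Phi=\lfloor F/R\rfloor$ in $O(1)$ layers. Only $\Phi\bmod R$ is unknown. Call $j$ *lucky* if $\tau(j)-\Phi(j)$ is $0$ or $1$ modulo $R$. By testing two guesses, each position learns whether it is lucky, and a lucky position learns $\Phi(j)$.

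The increments of $F$ lie in $[0,2]$. So $\tau-\Phi$ has increments in $\{0,1,2\}$ and rises by at least $2R-4\ge R$ over $2R$ steps. Position $0$ is also lucky. Hence, for every $i$, the window $[i-Q(2R),i]$ contains a lucky position.

Since $Q(2R)\le4R$, the values of $\Phi$ in this window lie in $[\Phi(i)-8,\Phi(i)]$. Lucky positions post $\Phi\bmod9$ as key and $\Phi$ as data, so equal keys in the window carry equal data. Position $i$ searches for all nine keys, takes one value that it finds, and determines $\Phi(i)$ by testing nine guesses.

Let $m\ge0$ be least with $S^{2^m}>2n$, so that $\lfloor F/S^{2^m}\rfloor=0$. Apply the step above with $R=S^{2^{m-1}},\dots,S^2,S$, and then test the remaining $S$ candidates. This gives $F$ in $O(m+1)$ layers.

**Summing exact hops.** For $i\ge2$, let $w(i)$ be the largest element of $\mathcal W$ below $i$. Position $i$ finds it as the largest window that misses BOS. Define the parent of $i$ as $i-w(i)\ge1$. The previous computation provides the value of $\tau$ at the parent.

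By (1), $i\le Q(w(i)+1)\le(1+\eta)(w(i)+1)$. Hence $i-w(i)-1\le\eta i\le(i-1)/b$, and position $1$ is reached within $K$ hops.

Each position stores the $\tau$-value of an ancestor and the exact distance to it, with position $1$ pointing to itself. In each round it looks up that ancestor by Search, adopts the ancestor's pointer and adds the two distances. After $\lceil\log K\rceil$ rounds, position $i\ge1$ holds $i-1$. ∎

### A.6 Step 6: Running RoPE from the Clock

**Lemma 6 (Simulation).** *If each position holds an integer $\tau(i)\in[0,2n]$ in binary and its embedding under $T$, then $D+O(1)$ layers $\gamma$-simulate $T^\tau$.*

**Proof.** For each of the at most $DS^2$ frequencies $f$ of $T$, compute $\cos(f\tau(i))$ and $\sin(f\tau(i))$ to within $2^{-P}$. This is a Compute operation: reduce the angle modulo $2\pi$ using hard-wired constants, and evaluate a Taylor polynomial of degree $O(P)$. Each result is a fixed linear combination of $O(P)$ bits.

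Position $i$ maintains an approximation $y_i$ to the state of $T^\tau$, together with $\beta y_i$ for each of these bits $\beta$. The approximately rotated queries and keys of $T^\tau$ are linear in the stored quantities $\beta y_i$ and $\beta$. Placing them in slow channels reproduces each logit with error $S^{O(1)}2^{-P}$. The heads write their outputs to $y_i$.

For $|u|\le M$ and a bit $\beta$,

$$\beta\,\mathrm{ReLU}(u)=\mathrm{ReLU}\big(u-M(1-\beta)\big),\qquad u=\mathrm{ReLU}(u)-\mathrm{ReLU}(-u).$$

With $M=S^{O(1)}$, one hidden layer can therefore apply the feedforward update of $T$ to $y_i$, erase the old products and write the new products $\beta y_i$. The same identities initialize the products. We use the clipping level of $T$, and clipping commutes with multiplication by a bit.

Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. On states bounded by $B$, a layer of $T^\tau$ is thus $S^{O(1)}$-Lipschitz in the maximum norm over positions and coordinates. The final error is at most $S^{O(D)}2^{-P}\le\gamma$. ∎

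Lemmas 2, 3, 4 and 6 give $W$. Inserting Lemma 5 before Lemma 6 gives $W^*$. The only event that can fail is (2), which proves Theorem 1. ∎

## B Proof of Theorem 2

**The target.** Let $T$ have one head with one channel of frequency $1/4$. Give BOS the logit $S^2\cos(\tau(i)/4)$ and all other keys the logit $0$, and output the mass on BOS. For $1\le i\le n$, the output is at least $0.9$ when the cosine is at least $1/2$, and at most $0.1$ when it is at most $-1/2$.

These two arcs have length $2\pi/3$, and the phase advances by $1/4$ or $1/2$ per token. Over $36$ steps it advances by more than $8\pi/3$, so it crosses both arcs completely. The simulator therefore satisfies:

$(\ast)$ *Any $37$ consecutive positions after BOS include three consecutive positions with output at least $0.65$, and three consecutive positions with output at most $0.35$.*

From now on, $S$ and $D$ denote the size and depth of $W$, and $h_i^r$ is its state after $r$ layers. Let $C$ be a large absolute constant and put $R=\lceil200S^{CD}\rceil$.

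**Lemma 7 (Stability of a Row).** *Consider an attention row whose values are bounded by $V$.*

1. *Suppose a key begins a chain of at least $1/\xi$ distinct keys whose successive logits differ by at most $\xi$. Then its weight is at most $e\xi$.*
2. *Changing all logits and values by at most $\xi$ changes the output by at most $(2V+1)\xi$. Deleting or duplicating keys of total weight $\omega$ changes it by at most $2V\omega$.*

**Proof.** In part 1, at least $1/\xi$ keys have logits within $1$ of the given one. The first claim of part 2 follows from the Lipschitz bound for softmax. For the second, normalize the original denominator to $1$. The denominator changes by at most $\omega$ and the numerator by at most $V\omega$, and the new average is still bounded by $V$. ∎

### B.1 Step 1: Repeated Text

Let $\mathcal W_r$ consist of $0$ and the integer parts of the finite windows in layer $r$. Put $E_0=\{0\}$ and $E_r=E_{r-1}+\mathcal W_r$, so that $|E_D|\le(S^2+1)^D$. We prove that, for $0\le i<\mu$,

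$$\operatorname{dist}(i,E_r)>3rR\quad\Longrightarrow\quad\|h^r_{i+1}-h^r_i\|_\infty\le S^{Cr}/R.\tag{7}$$

For $r=0$ the two states are equal. Now let $r\ge1$, put $\varepsilon=S^{C(r-1)}/R$, and fix $i$ as in (7). Call the points $i-w$ with $w\in\mathcal W_r$ *edges*. Any integer within $2R$ of an edge is more than $3(r-1)R$ from $E_{r-1}$. Such an integer is nonzero, and if it lies in $[0,i]$ the induction hypothesis applies to it. This includes $i$ itself.

**Matching two rows.** Fix a head. Let $I$ be the set of $j\in[0,i]$ within $R$ of an edge. Match key $j$ in row $i$ with key $j+1$ in row $i+1$ if $j\in I$, and with key $j$ otherwise.

In the first case the lag is unchanged, and the query and key states each change by at most $\varepsilon$. In the second case the key is unchanged and no cutoff is crossed. The lag exceeds $R$, so every active channel has frequency at most $2\pi S/R$. Matched logits and values therefore differ by at most $\xi=S^{O(1)}\varepsilon$, where we take $\xi\ge2/R$ and the exponent is independent of $C$.

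**Defects.** The matching fails to be a bijection only at the ends of the maximal intervals $[j_1,j_2]$ of $I$. It misses $j_1$, and it uses $j_2+1$ twice if $j_2<i$. There are at most $2(S^2+1)$ such defects.

A defect $z$ is at distance $R$ or $R+1$ from the nearest edge. Every integer in $[z-\lfloor R/2\rfloor,z]$ is then at distance between $R/2$ and $2R$ from the nearest edge. These integers are positive and satisfy the induction hypothesis. In row $i+1$ they have the same active channels, all of frequency at most $4\pi S/R$. Their successive logits thus differ by at most $\xi$, so $z$ has weight at most $e\xi$ by Lemma 7.

By Lemma 7 again, the outputs of the two rows differ by $S^{O(1)}\varepsilon$. Summing the heads, applying the feedforward network and clipping cost another factor $S^{O(1)}$. This proves (7) for large $C$.

If $\mu>(|E_D|+1)(6DR+37)$, then $36$ consecutive indices satisfy the hypothesis of (7) with $r=D$. Across the corresponding $37$ positions, the output varies by at most $36/200$, contradicting $(\ast)$. Hence $\mu\le S^{O(D+1)}$, which is part (a).

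### B.2 Step 2: No Fast Channels

Take a binary de Bruijn sequence of order $\lceil\log n\rceil$, replace $0$ by $01$ and $1$ by $10$, and keep the first $n$ tokens. An $\ell$-gram and the parity of its position determine that position, so $\operatorname{rep}_\ell(x)\le2$. Any three consecutive tokens after BOS include both symbols.

Suppose $n>3(D+1)R$. We prove that

$$3rR<i<i'\le i+3,\quad x_i=x_{i'}\quad\Longrightarrow\quad\|h_i^r-h_{i'}^r\|_\infty\le S^{Cr}/R.\tag{8}$$

This is clear for $r=0$. For $r\ge1$, define $\varepsilon$ and $\xi$ as before. All frequencies are at most $2\pi S/R$, so the logits of rows $i$ and $i'$ differ by at most $\xi$ on the keys $j\le i$.

Row $i'$ has at most three further keys $z$. The $R$ preceding occurrences of the symbol $x_z$ lie in $[z-3R,z]$, with successive gaps of at most $3$. By the induction hypothesis, they form with $z$ a chain whose successive logits differ by at most $\xi$. Each such $z$ therefore has weight at most $e\xi$, and Lemma 7 gives (8).

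Among the last $37$ positions, the outputs at the symbol $0$ now differ by at most $36/200$. Both triples in $(\ast)$ contain a $0$, which is a contradiction. Hence $n\le3(D+1)R\le S^{O(D+1)}$, which is part (b). ∎
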